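# Pairwise Dependence Suffices for Asymptotically Efficient Learning to Defer with a Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In *learning to defer* (L2D), a system either predicts one of $K$ classes or passes the instance to one of $J$ experts. Wei et al. (2024) suggested that surrogate losses can be improved by using the dependence between decision makers and by skipping confidence estimation. We make both suggestions precise and determine what they gain. We judge a loss by the constant $\mathsf C$ in the sample size $\mathsf C\varepsilon^{-2}\log(|\mathcal G|/\beta)$ that empirical risk minimization needs, over a finite well-specified class $\mathcal G$, for excess risk $\varepsilon\to0$ with probability $1-\beta$.

We prove that there is a smooth convex loss with $O((K+J)^2)$ outputs whose constant is arbitrarily close to $8$, for any number of experts and any dependence among them. This bound applies once $\varepsilon$ is below an inverse quasi-polynomial in $K+J$. For $K\ge3$ and $J\ge2$, no smooth convex loss has $\mathsf C<8$, and those that are additive over experts have $\mathsf C=\Omega(J)$. Under a standard nondegeneracy condition, a bounded constant requires $\Omega(J^2/\log^2J)$ outputs. In contrast, a smooth convex loss needs $2^{\Omega(J)}$ outputs to estimate all confidences in maximum norm with a bounded constant. We do not claim that our loss can be evaluated efficiently.

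## 1. Introduction

A hospital that deploys a diagnostic model usually has many clinicians who could take over a case, and their mistakes are related. Some scans mislead everyone, while others split the staff by training. *Learning to defer* (Madras et al., 2018; Mozannar & Sontag, 2020; Verma et al., 2023) asks who should handle each case. The system is normally trained with a surrogate loss, preferably a smooth convex one.

Large expert pools are a known difficulty for such losses. The regret bound for multi-expert cross-entropy grows with $J$ (Mao et al., 2024), and adding experts can harm the trained system (Liu et al., 2026). Montreuil et al. (2026) obtain a regret bound free of $J$ by giving each expert a binary loss of fixed weight. However, the fluctuations of that loss can grow with $J$, so the bound does not settle how much data is needed.

Wei et al. (2024) pointed in a different direction. For one expert, they rewrote the Bayes rule in terms of the joint correctness of model and expert. They argued that a loss should use this dependence to decide directly, without estimating confidences. Their theory establishes consistency, which earlier losses also have. Moreover, the conditional risk of their loss involves only the marginal confidences (see their Appendix B). The Bayes rule also involves only the marginals. This leaves a basic question: can dependence make a convex loss provably more efficient, and is deferring then easier than estimating confidences?

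We answer both parts affirmatively, for empirical risk minimization over finite well-specified classes at small excess risk. Our contributions are as follows.

- **Lower bounds.** For $K\ge3$ and $J\ge2$, every smooth convex loss has sample constant at least $8$, and at least $J/200$ if it is additive over experts. A nondegenerate loss needs nearly $J^2$ outputs to keep the constant bounded. (Sections 3.1 and 3.2)
- **A curvature principle.** One convex function of the pairwise correctness probabilities can have nearly the largest statistically admissible curvature across all decision boundaries at once. (Section 3.3)
- **An asymptotically optimal loss.** This function yields a smooth convex loss with quadratically many outputs and sample constant arbitrarily close to $8$. The number of experts enters only a lower-order term, with a quasi-polynomial coefficient. (Sections 4.1 and 4.2)
- **A separation.** For smooth convex losses, estimating all confidences with a bounded constant takes exponentially many outputs. (Section 4.3)

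## 2. Preliminaries

### 2.1. Problem Setting

An example consists of a feature $x$ and an outcome $\omega=(y,m_1,\dots,m_J)\in\Omega=[K]^{J+1}$. Here $y$ is the label and $m_j$ is the prediction of expert $j$. There are $N=K+J\ge3$ actions. Their correctness is recorded by $z(\omega)\in\{0,1\}^N$, where
$$z_j=\mathbb I_{m_j=y}\quad(j\le J),\qquad z_{J+k}=\mathbb I_{y=k}\quad(k\le K).$$
Action $a$ has 0-1-deferral loss $1-z_a$. If $P_x$ is the conditional law of $\omega$, a Bayes rule $f^*(x)$ maximizes $\mathbb E_{P_x}z_a$ over $a$.

A surrogate with $d$ outputs is a loss $L:\mathbb R^d\times\Omega\to[0,\infty)$ with a link $\varphi:\mathbb R^d\to[N]$. For a scoring function $g:\mathcal X\to\mathbb R^d$, let $\mathcal E_{01}(g)$ be the excess 0-1-deferral risk of $\varphi\circ g$, and let $\mathcal E_L(g)$ be the excess surrogate risk.

The letter $\delta$ denotes a signed measure on $\Omega$ of total mass zero. We write $\mathbb E_\delta f=\sum_\omega\delta(\omega)f(\omega)$. When $\delta$ vanishes outside the support of $P$, we put $\chi^2_P(\delta)=\sum_\omega\delta(\omega)^2/P(\omega)$. Cauchy–Schwarz gives
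$$(\mathbb E_\delta f)^2\le\chi_P^2(\delta)\,\mathrm{Var}_Pf.\tag{1}$$
The Euclidean norm is $|\cdot|$, and $\Pi_V$ is the orthogonal projection onto $V$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.2. Consistent Surrogates and Their Sample Cost

**Definition 2.1.** A surrogate is *smooth convex* if each $L(\cdot,\omega)$ is convex and $C^2$, and the following hold for every full-support law $P$ on $\Omega$:

- the risk $\mathbb E_PL(\cdot,\omega)$ has a minimizer $u_P$;
- its Hessian $H_P$ at $u_P$ is nonsingular;
- $\varphi(u_P)$ is an optimal action for $P$.

It is *regular* if the covariance of $\nabla L(u_P,\omega)$ is also nonsingular for every such $P$. It is *additive* if $L=L_0(u,y)+\sum_jL_j(u,y,m_j)$.

Regularity is the usual nondegeneracy condition of M-estimation. The multi-expert cross-entropy and logistic one-versus-all losses (Verma et al., 2023) are smooth convex and additive, as is the decoupled loss of Montreuil et al. (2026). Here one logit of any softmax is fixed at zero. The losses of Wei et al. (2024) and Liu et al. (2026) contain an argmax and fall outside this definition.

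The constant in a surrogate regret bound can be changed by rescaling $L$. We therefore use a measure that does not depend on scale.

**Definition 2.2.** A class $\mathcal G$ of scoring functions is *well specified* if it contains a minimizer $g^*$ of the surrogate risk over all measurable functions. The *sample constant* $\mathsf C(L)$ is the infimum of the numbers $\mathsf C$ for which the following holds for all sufficiently small $\varepsilon$. For every distribution, finite well-specified $\mathcal G$, $\beta\in(0,1)$ and
$$n\ge\mathsf C\,\varepsilon^{-2}\log(|\mathcal G|/\beta),$$
with probability at least $1-\beta$ every empirical minimizer $\hat g\in\mathcal G$ of $L$ on $n$ independent examples has $\mathcal E_{01}(\hat g)\le\varepsilon$.

Earlier general theory asks how many outputs consistency needs (Ramaswamy & Agarwal, 2016) and how regret bounds scale with the number of actions (Osokin et al., 2017). For L2D, $N$ outputs suffice for consistency. We will see that efficiency needs more.

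## 3. What an Efficient Loss Must Do

### 3.1. Limitation of Additive Losses

**Theorem 3.1.** *Let $K\ge3$ and $J\ge2$. Every smooth convex surrogate has $\mathsf C(L)\ge8$. If it is additive, then $\mathsf C(L)\ge J/200$.*

Both bounds hold for any number of outputs and any link. The first covers even the logarithmic loss for the full joint law on $\Omega$. The second arises because an additive risk cannot distinguish independent experts from two opposing camps. In the latter case, the noise from all $J$ terms adds coherently.

### 3.2. How Much Dependence Is Needed

**Theorem 3.2.** *Let $K\ge3$ and $J\ge2$. Every regular surrogate with $d$ outputs satisfies*
$$\mathsf C(L)=\Omega\!\left(\frac{J}{\sqrt d\,\log(d+2)}\right).$$

Thus a bounded constant requires $d=\Omega(J^2/\log^2J)$, which is about one output per pair of experts. Theorems 3.1 and 3.2 are proved in Appendix A.

### 3.3. The Curvature Principle

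We collect the pairwise dependence patterns in the statistic
$$T(\omega)=\big((z_i)_{i\le N},\,(z_iz_j)_{i\le j\le N}\big)\in\mathbb R^D,\qquad D=N(N+3)/2,$$
and write $\theta_P=\mathbb E_PT$. The first $N$ coordinates of $\theta_P$ are the confidences.

A convex potential on $\mathbb R^D$ defines a loss that estimates $\theta_P$. Curvature of the potential penalizes wrong estimates, but it also amplifies sampling noise. This suggests three rules.

1. Never exceed the curvature of the logarithmic loss.
2. Use almost all of the allowed curvature where two actions are nearly tied.
3. Demand only weak curvature elsewhere, since small errors there do not change the decision.

The first rule is the mixability criterion of van Erven et al. (2012). Concentrating curvature near a threshold is classical for binary outcomes (Buja et al., 2005). Cao et al. (2025) put kinks on general decision boundaries, and obtain linear regret bounds whose constants depend on the size of the task.

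The difficulty here is that the $\binom N2$ boundaries meet in exponentially many ways. Their curvatures must not add up beyond the limit at any intersection.

**Theorem 3.3 (Curvature principle).** *There is an absolute constant $c_0$ such that the following holds. For $\gamma\in(0,1/2]$, put*
$$r=\exp\big(-(\gamma^{-1}\log N)^{c_0}\big).$$
*There is a strongly convex $C^\infty$ function $\Psi:\mathbb R^D\to\mathbb R$ with two properties.*

**(P1)** *For every law $P$ and every $\delta$ vanishing outside its support,*
$$(\mathbb E_\delta T)^\top\nabla^2\Psi(\theta_P)\,\mathbb E_\delta T\le\chi^2_P(\delta).$$

**(P2)** *For all $\theta,h\in\mathbb R^D$ and $i,j\le N$ with $|\theta_i-\theta_j|\le r$,*
$$h^\top\nabla^2\Psi(\theta)h\ge(1-\gamma)(h_i-h_j)^2.$$

The proof is in Appendix B and has four steps.

- Partitions of unity reduce the problem to a game. A designer learns $\theta$ with increasing precision and adds functions with ever smaller slopes.
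- If most boundaries in a random sample pass through $\theta$, then the projection of $\theta$ onto their normals lies near a small union of low-dimensional subspaces. This allows nearly full curvature in most of the sampled directions.
- The remaining directions may be flat, and a single flat direction could violate (P2) for every pair. Averaging over nested samples of all sizes repairs this for most pairs.
- Multiplicative weights extend the guarantee from most pairs to every tied pair.

## 4. The Pairwise Dependent Surrogate Loss

### 4.1. Formulation of the Loss

Let $\mathcal A$ be the affine hull of $T(\Omega)$, and identify its direction space with $\mathbb R^d$. Since $z_i^2=z_i$, we have $d\le N(N+1)/2$. We use the Fenchel–Young loss (Blondel et al., 2020) of the potential in Theorem 3.3:
$$L_\gamma(u,\omega)=\max_{\theta\in\mathcal A}\big\{\langle u,\theta-T(\omega)\rangle-\Psi(\theta)\big\}+\Psi(T(\omega)).$$
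Let $\theta(u)$ be the maximizer. The link is $\varphi(u)=\arg\max_{a\le N}\theta_a(u)$, with ties broken by index. The pairwise coordinates of $\theta(u)$ do not enter this comparison. Their role is to determine how errors in the confidences are weighted during training.

### 4.2. Consistency and Efficiency

**Theorem 4.1 (Main result).** *Let $\gamma$ and $r$ be as in Theorem 3.3. The loss $L_\gamma$ is regular and has at most $N(N+1)/2$ outputs. For every distribution, its risk has a minimizer $g^*$, and the following hold.*

*(i) Every $g$ satisfies $\mathbb E\exp\big(L_\gamma(g^*(x),\omega)-L_\gamma(g(x),\omega)\big)\le1$.*

*(ii) Every $g$ satisfies*
$$\mathcal E_{01}(g)\le\sqrt{\frac{2\,\mathcal E_{L_\gamma}(g)}{1-\gamma}}+\frac{\mathcal E_{L_\gamma}(g)}{(1-\gamma)r}.$$

*(iii) Let $\mathcal G$ be finite and well specified, let $\varepsilon>0$ and $\beta\in(0,1)$, and suppose that*
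$$n\ge\frac{8(1+\gamma)}{\varepsilon\min\{\varepsilon,r\}}\log\frac{|\mathcal G|}{\beta}.$$
*Then, with probability at least $1-\beta$, every empirical minimizer has $\mathcal E_{01}(\hat g)\le\varepsilon$.*

*In particular, $\mathsf C(L_\gamma)\le8(1+\gamma)$.*

The proof is in Appendix C. Part (i) is the central condition of van Erven et al. (2015) with parameter one. It shows that the leading constant in (ii) does not come from rescaling the loss.

Together with Theorem 3.1, this shows that the infimum of $\mathsf C(L)$ over smooth convex losses is exactly $8$ for all $K\ge3$ and $J\ge2$. Modelling dependence beyond pairs cannot improve it.

The proofs of Theorems 3.3 and 4.1 use only that $\Omega$ is finite and $z\in[0,1]^N$. With $d\le N(N+3)/2$, they therefore cover every finite target loss with values in $[0,1]$ and $N\ge3$ actions. This includes deferral with normalized consultation fees.

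### 4.3. Confidence Estimation Is Harder

Suppose a surrogate comes with a map $\hat p:\mathbb R^d\to\mathbb R^J$ such that $\hat p_j(u_P)=\mathbb E_Pz_j$ for every full-support $P$. Define $\mathsf C_{\rm conf}(L)$ as in Definition 2.2, with $\mathcal E_{01}(g)$ replaced by
$$\mathbb E_x\max_{j\le J}\big|\hat p_j(g(x))-\mathbb P(M_j=Y\mid x)\big|.$$
This is the error through which a plug-in analysis controls the choice of expert.

**Theorem 4.2.** *For $K\ge2$, every smooth convex surrogate with $d$ outputs and such a map $\hat p$ satisfies*
$$\mathsf C_{\rm conf}(L)\ge\frac{J}{8\log(d+2)}.$$

The proof is in Appendix D. The loss $L_\gamma$ recovers the confidences through $\hat p_j=\theta_j$. Its constant for that task is $\Omega(J/\log N)$, while its constant for deferring is at most $8(1+\gamma)$. So it learns whom to consult before it is guaranteed to know every expert's accuracy to the same precision.

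## 5. Scope of the Results

We compare losses at equal $\log|\mathcal G|$ and under correct specification. A well-specified class for $L_\gamma$ must also model the pairwise probabilities, so in a given application it may be larger than one for an additive loss.

The exponent $c_0$ is large, and the construction uses convex envelopes that we do not know how to compute efficiently. We report no experiments.

The lower bounds concern minimization of one smooth convex loss with a deterministic link. They do not apply to nonconvex or multi-stage methods. For instance, direct minimization of the 0-1-deferral loss has constant at most $2$, by Hoeffding's inequality.

## 6. Conclusion

Dependence does not change the Bayes rule for L2D, but it changes how efficiently a smooth convex loss can learn that rule. For finite well-specified classes, pairwise dependence removes the number of experts from the leading sample cost and approaches the best possible constant. With subexponentially many outputs, the same cannot be achieved for confidence estimation. It remains open whether $1/r$ can be made polynomial in $N$, and whether an efficiently computable loss has the same guarantees.

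## References

Blondel, M., Martins, A. F. T., and Niculae, V. Learning with Fenchel–Young losses. *JMLR*, 2020.

Buja, A., Stuetzle, W., and Shen, Y. Loss functions for binary class probability estimation and classification: Structure and applications. Technical report, 2005.

Cao, Y., Bao, H., Feng, L., and An, B. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. In *NeurIPS*, 2025.

Freund, Y. and Schapire, R. E. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

Lasry, J.-M. and Lions, P.-L. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.

Lewis, D. R. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.

Liu, S., Cao, Y., Feng, L., An, B., and Ong, L. When more experts hurt: Underfitting in multi-expert learning to defer. arXiv:2602.17144, 2026.

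Madras, D., Pitassi, T., and Zemel, R. Predict responsibly: Improving fairness and accuracy by learning to defer. In *NeurIPS*, 2018.

Mao, A., Mohri, M., and Zhong, Y. Principled approaches for learning to defer with multiple experts. In *ISAIM*, 2024.

Montreuil, Y., Carlier, A., Ng, L. X., and Ooi, W. T. Beyond augmented-action surrogates for multi-expert learning-to-defer. arXiv:2604.09414, 2026.

Mozannar, H. and Sontag, D. Consistent estimators for learning to defer to an expert. In *ICML*, 2020.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Osokin, A., Bach, F., and Lacoste-Julien, S. On structured prediction theory with calibrated convex surrogate losses. In *NeurIPS*, 2017.

Ramaswamy, H. G. and Agarwal, S. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

van Erven, T., Reid, M. D., and Williamson, R. C. Mixability is Bayes risk curvature relative to log loss. *JMLR*, 2012.

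van Erven, T., Grünwald, P. D., Mehta, N. A., Reid, M. D., and Williamson, R. C. Fast rates in statistical and online learning. *JMLR*, 2015.

Verma, R., Barrejón, D., and Nalisnick, E. Learning to defer to multiple experts: Consistent surrogate losses, confidence calibration, and conformal ensembles. In *AISTATS*, 2023.

Wei, Z., Cao, Y., and Feng, L. Exploiting human-AI dependence for learning to defer. In *ICML*, 2024.

## A. Proofs of Theorems 3.1 and 3.2

### A.1. Tests Between Two Scoring Functions

Fix a smooth convex loss. For a full-support $P$, put $G_P(\omega)=\nabla L(u_P,\omega)$. Let $S_P$ be the span of these vectors. Since $\mathbb E_PG_P=0$, the space $S_P$ is also the set of all $\mathbb E_\delta G_P$.

If $\mathbb E_\delta G_P=0$, then $u_{P\pm t\delta}=u_P$ for small $t$. This level-set observation also underlies the bounds of Ramaswamy & Agarwal (2016).

Call a nonzero function $\psi$ with $\mathbb E_P\psi=0$ a *signal* at $P$ if:

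1. $\mathbb E_\delta G_P=0$ implies $\mathbb E_\delta\psi=0$;
2. under every law $P'$, the error of the output $u_P$ is at least $\mathbb E_{P'}\psi$.

Here "error" means conditional excess 0-1-deferral risk. In Appendix D it will mean confidence error, and the next lemma then holds for $\mathsf C_{\rm conf}$ with the same proof.

By condition 1 and $\mathbb R^d=H_P^{-1}S_P\oplus S_P^\perp$, we have $\psi=\langle\xi,G_P\rangle$ for a unique $\xi\in H_P^{-1}S_P$.

**Lemma A.1.** *For such a signal, every full-support $P'$ and every $h\ne0$,*
$$\mathsf C(L)\ge8\,\mathrm{Var}_P\psi,\qquad\mathsf C(L)\ge\xi^\top H_P\xi\cdot\frac{\mathrm{Var}_{P'}\langle h,G_{P'}\rangle}{h^\top H_{P'}h}.$$

*Proof.* Consider distributions and competitors $g_t$ indexed by $t\downarrow0$. Suppose $g_t$ has error at least $(e+o(1))t$. Suppose also that $\Delta=L(g_t(x),\omega)-L(g^*(x),\omega)$ is uniformly of order $t$, with mean $(m+o(1))t^2$ and variance $(v+o(1))t^2$, where $e,m,v>0$.

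Take $\mathcal G=\{g^*,g_t\}$, a value $\varepsilon\sim et$ below the error, and $n=\lceil\mathsf C\varepsilon^{-2}\log(2/\beta)\rceil$. By Lindeberg's central limit theorem, the probability that $g_t$ has smaller empirical risk tends to the standard normal upper tail at $\sqrt{\mathsf Cm^2\log(2/\beta)/(e^2v)}$. This must be at most $\beta$. Letting $\beta\to0$ gives
$$\mathsf C(L)\ge2e^2v/m^2.$$

Put $A=\xi^\top H_P\xi$ and choose $\delta$ with $\mathbb E_\delta G_P=H_P\xi$. The implicit function theorem gives $u_{P+t\delta}=u_P-t\xi+o(t)$. Use one feature value with law $P+t\delta$, and let $g_t=u_P$. Then $\Delta=t\psi+o(t)$, and $(e,m,v)=(A,\,A/2,\,\mathrm{Var}_P\psi)$. This gives the first bound.

For the second, rescale $h$ so that $h^\top H_{P'}h=A$. Add an equally likely feature value with law $P'$, at which $g_t=u_{P'}+th$. Now $e=m=A/2$ and $v\ge\frac12\mathrm{Var}_{P'}\langle h,G_{P'}\rangle$. ∎

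### A.2. Laws Under Which All Experts Tie

Let $\nu$ be a full-support, mean-zero law on $\{\pm1\}^J$. Define $P_\nu$ by drawing $y$ uniformly and $s\sim\nu$ independently. Expert $j$ is right if $s_j=1$, and otherwise reports an independent uniform wrong label. Since $K\ge3$, the optimal actions are exactly the $J$ experts.

Let $P=P_\nu$ and $a=\varphi(u_P)$. If $\mathbb E_\delta G_P=0$, then $a$ is optimal under both $P\pm t\delta$. Hence $z_j-z_a$ is a signal for every expert $j\ne a$.

Let $\nu$ approach the uniform law on $\{\sigma,-\sigma\}$, where $\sigma$ has entries of both signs. Whatever $a$ is, some $\mathrm{Var}_P(z_j-z_a)$ is then close to $1$. Lemma A.1 gives $\mathsf C(L)\ge8$.

Now let $Q=P_{\rm unif}$, $u=u_Q$, $G=G_Q$ and $a=\varphi(u)$. Let $\xi_j$ represent the signal $z_j-z_a$ at $Q$, with $\xi_a=0$. The vectors $\xi_j$ with $j\ne a$ are linearly independent. Call $\nu$ *matched* if $\mathbb E_{P_\nu}G=0$, so that $u_{P_\nu}=u$.

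**Lemma A.2.** *Let $L$ be additive or regular, and let $P=P_\nu$ with $\nu$ matched. Then the same vectors $\xi_j$ represent the signals at $P$, and $H_P\xi_j=cH_Q\xi_j$ for a common $c>0$.*

*Proof.* In the additive case $H_P=H_Q$, because each pair $(y,m_j)$ has the same law under $P$ and $Q$.

In the regular case $S_P=S_Q=\mathbb R^d$, so the representatives agree. Put $p_j=H_P\xi_j$ and $q_j=H_Q\xi_j$.

Fix $h$ and look for a law $P_t=(1+\langle b_t,G\rangle)P$ with minimizer $u+th$. Stationarity is a linear system for $b_t$, whose matrix tends to the nonsingular matrix $\mathbb E_PGG^\top$. So for small $t$ there is a full-support solution, and $\mathbb E_{P_t}G=-tH_Ph+o(t)$. Therefore
$$\mathbb E_{P_t}(z_j-z_a)=-t\langle p_j,h\rangle+o(t).$$

If $j$ uniquely minimizes $\langle p_j,h\rangle$, it follows that $\varphi(u+th)=j$ for small $t>0$. The same holds for the $q_j$. Since generic $h$ have a unique minimizer for both families, continuity shows that a unique minimizer for $(p_j)$ is always a minimizer for $(q_j)$.

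Both families are affinely independent. For $i\ne j$, the vectors $h$ whose $p$-minimizers are exactly $\{i,j\}$ form a nonempty open subset of $(p_i-p_j)^\perp$. Each such $h$ is a limit of vectors with unique minimizer $i$, and also of vectors with unique minimizer $j$. Hence $\langle q_i-q_j,h\rangle=0$.

Thus $p_i-p_j$ is parallel to $q_i-q_j$. Comparing the sides of each triangle shows that the ratio is common to all pairs. It is positive because both Hessians are positive definite. ∎

For $\sigma\in\{\pm1\}^J$, put $\xi_\sigma=\sum_j\sigma_j\xi_j$. By Markov's inequality, at least $80\%$ of the sign vectors satisfy both
$$\xi_\sigma^\top H_Q\xi_\sigma\le10J\max_j\xi_j^\top H_Q\xi_j\qquad\text{and}\qquad\Big(\sum_j\sigma_j\Big)^2\le10J.$$
By Lemma A.2, the first inequality also holds with $H_{P_\nu}$ for every matched $\nu$.

The function $\langle\xi_\sigma,G\rangle=\frac12(\langle\sigma,s\rangle-s_a\sum_j\sigma_j)$ has variance at least $\frac18\mathbb E_\nu\langle\sigma,s\rangle^2-\frac52J$. Apply Lemma A.1 with $P=P'=P_\nu$, $h=\xi_\sigma$ and the maximizing $j$. It gives $\mathsf C(L)\ge\mathbb E_\nu\langle\sigma,s\rangle^2/(80J)-\frac14$. Since $\mathsf C(L)\ge8$, we obtain
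$$\mathsf C(L)\ge\frac{\mathbb E_\nu\langle\sigma,s\rangle^2}{100J}\qquad\text{for these $\sigma$ and all matched $\nu$.}\tag{2}$$

For an additive loss, every full-support mean-zero $\nu$ is matched. Give mass $1/4$ to each of $\pm\sigma$ and spread the rest uniformly. Then $\mathbb E_\nu\langle\sigma,s\rangle^2\ge J^2/2$, and (2) completes the proof of Theorem 3.1. ∎

### A.3. Few Statistics Cannot Rule Out Correlation

In this subsection, unmarked expectations are uniform on the cube. We use two published results.

- **Lewis (1978).** A $k$-dimensional subspace of $L_1$ has a basis $g=(g_1,\dots,g_k)$ such that $F=|g|$ satisfies $\mathbb EF=1$ and $\mathbb E[gg^\top/F]=I/k$.
- **Hypercontractivity** (O'Donnell, 2014, Chapters 9–10). For $p\ge2$ and $f:\{\pm1\}^J\to\mathbb R$, we have $\|f\|_p^2\le\sum_S(p-1)^{|S|}\hat f(S)^2$.

**Lemma A.3.** *Let $V$ be a $k$-dimensional space of functions on $\{\pm1\}^J$ containing the constants, with $k\ge3$. For at least $95\%$ of the vectors $\sigma$, some law $\nu$ agrees with the uniform law on $V$ and has*
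$$\mathbb E_\nu\langle\sigma,s\rangle^2=\Omega\big(J^2/(\sqrt k\log k)\big).$$

*Proof.* Put $p=\max\{2,\log k\}$ and $\rho^2=1/(p\sqrt k)$. If $\rho^2J<16$, the uniform law works. Otherwise, by linear programming duality, it suffices to prove $\mathbb Ef=\Omega(\rho^2J^2)$ for every $f\in V$ with $f\ge\langle\sigma,\cdot\rangle^2$.

Draw $s$ with independent coordinates of means $\rho\sigma_j$, and multiply it by a uniform global sign. Let $\mathcal Nf(\sigma)$ be the resulting expectation of $f(s)$. The operator $\mathcal N$ multiplies $\hat f(S)$ by $\rho^{|S|}$ for even $|S|$ and by zero for odd $|S|$. Hypercontractivity therefore gives $\|\mathcal Nf-\mathbb Ef\|_p\le p\rho^2\|f\|_2$.

Take a Lewis basis of $V$. Then $F>0$, since $1\in V$. Put $w=\mathbb I_{F\le100}$ and
$$c(s,\sigma)=k\,\big\langle g(s)/F(s),\ \mathcal N(wg)(\sigma)-\mathbb E(wg)\big\rangle.$$
For a unit vector $e$, we have $\|w\langle e,g\rangle\|_2^2\le100/k$. Thus $\|c(s,\cdot)\|_p\le10p\rho^2\sqrt k=10$ for every $s$.

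By Markov's inequality, $99\%$ of the $\sigma$ satisfy $\mathbb E_s[F(s)|c(s,\sigma)|^p]\le100^p$. Also $\mathbb E(1-w)\le0.01$, so $96\%$ satisfy $\mathcal N(1-w)(\sigma)\le1/4$. Fix $\sigma$ with both properties.

Write $f=\langle b,g\rangle$. Then $b=k\,\mathbb E[fg/F]$, so $0\le f/F\le|b|\le k\,\mathbb Ef$. Hölder's inequality under the probability density $F$ gives
$$\mathcal N(wf)(\sigma)-\mathbb E(wf)=\mathbb E_s[f(s)c(s,\sigma)]\le100\,k^{1/p}\,\mathbb Ef\le300\,\mathbb Ef.$$

By Chebyshev's inequality, the noisy vector satisfies $|\langle\sigma,s\rangle|\ge\rho J/2$ with probability at least $3/4$. Hence $\mathcal N(wf)(\sigma)\ge\rho^2J^2/8$, and so $301\,\mathbb Ef\ge\rho^2J^2/8$. ∎

To prove Theorem 3.2, let $V$ be spanned by $1$, the $s_j$, and the coordinates of $\mathbb E_Q[G\mid s]$. Linear independence of the $\xi_j$ gives $d\ge J-1$, so $k\le2d+2$. Choose $\sigma$ for which both (2) and Lemma A.3 apply. An equal mixture of the resulting law and the uniform law is matched. Now (2) gives the theorem. ∎

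## B. Proof of Theorem 3.3

### B.1. Curvature Near a Union of Subspaces

The first lemma uses a regularization in the spirit of Lasry & Lions (1986).

**Lemma B.1.** *Let $m\ge1$ and $b,\eta\in(0,1]$. Let $Y$ be a Euclidean space of dimension at most $m$. Let $\mathcal C\subseteq Y$ be a nonempty union of at most $e^{bm}$ subspaces, each of dimension at most $bm$. Then there is a $C^\infty$ function $F$ on $Y$ such that:*

- *$-\eta I\preceq\nabla^2F\preceq I$;*
- *both $F$ and $\nabla^2F$ are $(2m/b)$-Lipschitz, the latter in operator norm;*
- *$\operatorname{tr}(I-\nabla^2F(v))=O(\sqrt b\,m/\eta)$ whenever $\operatorname{dist}(v,\mathcal C)\le\sqrt b$.*

*Proof.* Put $F_0=\frac12\min\{\operatorname{dist}(\cdot,\mathcal C)^2,\,m/b\}$. Define $F_1$ so that $F_1+\frac\eta2|\cdot|^2$ is the convex envelope of $F_0+\frac\eta2|\cdot|^2$. Then $0\le F_1\le F_0$.

The function $F_0-\frac12|\cdot|^2$ is concave, so $F_0(v+h)+F_0(v-h)-2F_0(v)\le|h|^2$. Translating a convex combination by $\pm h$ shows that convex envelopes preserve such upper bounds on second differences. Hence $\frac12|\cdot|^2-F_1$ is convex.

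Set $F(v)=\mathbb EF_1(v+\xi)$, with $\xi$ standard Gaussian. The first claim follows. The second follows from $0\le F_1\le m/(2b)$ by differentiating the Gaussian density.

For the third, fix $y$ in one of the subspaces $W_0$. Put $\rho(u)=\max_W|\Pi_{W+W_0}u|$, with $W$ ranging over the subspaces. Let $v'=y+u+h$, and let $c$ be a point of $\mathcal C$ nearest to $v'$. Since $|c-y|\le2|v'-y|$,
$$\begin{aligned}\tfrac12|v'-c|^2&\ge\langle u,v'-c\rangle-\tfrac12|u|^2\\&\ge\tfrac12|u|^2+\langle u,h\rangle-2\rho(u)|u+h|\\&\ge\tfrac12|u|^2-2\rho(u)|u|-\tfrac{2}{\eta}\rho(u)^2+\langle u,h\rangle-\tfrac\eta2|h|^2.\end{aligned}$$

The last expression is at most $|u|^2/\eta$. So if $|u|^2\le\eta m/(2b)$, it is a minorant of $F_0$ as a function of $v'$. It becomes affine after adding $\frac\eta2|v'|^2$, so it is also a minorant of $F_1$.

Put $h=0$ for such $u$, and use $F_1\ge0$ for larger $u$. We find that the convex function $k(u)=\frac12|u|^2-F_1(y+u)$ satisfies
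$$0\le k(u)\le\eta^{-1}\big(4\rho(u)|u|+b|u|^4/m\big)\qquad\text{for all }u.$$

Let $v=y+u_0$ with $|u_0|\le\sqrt b$. The function $\sigma\mapsto\mathbb Ek(u_0+\sigma\xi)$ is convex and nonnegative. By the heat equation, its derivative at $1$ is $\operatorname{tr}(I-\nabla^2F(v))$. This trace is therefore at most $\mathbb Ek(u_0+2\xi)$.

Finally, $\mathbb E\exp(|\Pi_{W+W_0}\xi|^2/4)\le2^{bm}$ for each $W$. Summing over $W$ and applying Jensen's inequality gives $\mathbb E\rho(\xi)^2\le7bm$. Cauchy–Schwarz and $\mathbb E|\xi|^4\le3m^2$ complete the proof. ∎

### B.2. From Most Directions to Most Boundaries

**Lemma B.2.** *Let $a,a_1,\dots,a_{m_0}$ be i.i.d. in the unit ball of $\mathbb R^N$, and put $U_m=\operatorname{span}(a_1,\dots,a_m)$. Let $V$ be a subspace depending on $a_1,\dots,a_{m_0}$. Let $\alpha\le1$ be a power of $1/4$ with $m_0\ge N/\sqrt\alpha$, and suppose that*
$$\mathbb E\dim(\Pi_{V^\perp}U_m)\le\alpha m\qquad\text{for every power of two }m\le m_0.$$
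*For $\lambda\in(0,1/2]$, put $H=\lambda I+(1-\lambda)\mathbb E\Pi_V$ and $w(a)=1/\max\{1,\,a^\top H^{-1}a\}$. Then $H\succeq w(a)aa^\top$, and*
$$\mathbb E[1-w(a)]\le10\,\alpha^{1/4}\log_2(2N).$$

*Proof.* The matrix inequality follows from $w(a)\,a^\top H^{-1}a\le1$.

Put $\tilde a=\sqrt{w(a)}\,a$. Then $|\tilde a|\le1$ and $\tilde a^\top H^{-1}\tilde a\le1$. Let $\Sigma=\mathbb E\tilde a\tilde a^\top$, and let $\Sigma_m$ be its empirical version on the first $m$ vectors. Since $H\preceq I$,
$$\mathbb E[1-w(a)]\le\operatorname{tr}\big((H^{-1}-I)\Sigma\big)=(1-\lambda)\,\mathbb E\operatorname{tr}(H^{-1}\Pi_{V^\perp}\Sigma).\tag{3}$$

Both $\Sigma$ and $\tilde\Sigma=H^{-1/2}\Sigma H^{-1/2}$ have trace at most one. Fix eigenbases ordered by decreasing eigenvalue. Let $E_k$ be the set of $h$ such that $h$ is orthogonal to the first $k-1$ eigenvectors of $\Sigma$, and $H^{1/2}h$ is orthogonal to the first $k-1$ eigenvectors of $\tilde\Sigma$. Then $E_1=\mathbb R^N$, and $E_k=\{0\}$ for $k>N$. For $h\in E_k$,
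$$h^\top\Sigma h\le h^\top Hh/k,\qquad|\Sigma h|^2\le h^\top\Sigma h/k\le h^\top Hh/k^2.$$

For each power of two $k\le N$, let the columns of $W_k$ be an $H$-orthonormal basis of the $H$-orthogonal complement of $E_{2k}$ in $E_k$. There are at most $4k$ columns, and $H^{-1}=\sum_kW_kW_k^\top$.

Fix $W=W_k$. We have
$$\|W^\top\Sigma W\|_{\rm op}\le1/k,\qquad\|\Sigma W\|_{\rm op}\le1/k,\qquad\mathbb E\|\Pi_VW\|_F^2\le8k.$$
So the matrix $X=W^\top\Pi_{V^\perp}\Sigma W=W^\top\Sigma W-(\Pi_VW)^\top\Sigma W$ satisfies $\mathbb E\|X\|_F^2\le24/k$.

Take $m=k/\sqrt\alpha$ and $X_m=W^\top\Pi_{V^\perp}\Sigma_mW$. By assumption, $\mathbb E\operatorname{rank}X_m\le\alpha m$. Each of $W^\top(\Sigma-\Sigma_m)W$ and $(\Sigma-\Sigma_m)W$ has expected squared Frobenius norm at most $1/m$. Cauchy–Schwarz then bounds the nuclear norm:
$$\mathbb E\|X-X_m\|_*\le(\sqrt{4k}+\sqrt{8k})/\sqrt m\le5\alpha^{1/4}.$$
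This step does not require $V$ to be independent of the sample.

Let $\Pi$ project onto the column space of $X_m$. Then $\operatorname{tr}X=\operatorname{tr}(\Pi X)+\operatorname{tr}((I-\Pi)(X-X_m))$, and so
$$\mathbb E\operatorname{tr}X\le\sqrt{\alpha m\cdot24/k}+5\alpha^{1/4}\le10\alpha^{1/4}.$$
Summing over $k$ in (3) finishes the proof. ∎

### B.3. A Game with Increasingly Precise Hints

Let $(a_e)_{e\in E}$ be at most $N^2$ vectors in the unit ball of $\mathbb R^N$. Assume that, for some $\kappa\ge1$,
$$|\Pi_{\operatorname{span}(a_e:\,e\in E')}\,v|\le\kappa\max_{e\in E'}|\langle a_e,v\rangle|\qquad\text{for all nonempty }E'\subseteq E\text{ and all }v.\tag{4}$$

**Lemma B.3.** *Let $\eta\in(0,1/16]$ and $\lambda,\zeta\in(0,1/2]$. There are an integer $R$ and positive numbers $q,\zeta_t$, depending only on $(N,\kappa,\eta,\lambda,\zeta)$, with*
$$R\le\big(\eta^{-1}\log(N/\lambda)\big)^{O(1)},\qquad\Big(\frac{\eta\lambda\zeta}{N\kappa}\Big)^{O(1)}\le q\le\frac12,\qquad\sum_{t<R}\zeta_t\le\zeta,$$
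*and with the following property. Let $s_0>0$ and $s_t=s_0q^t$. One can assign to each sequence of hints $(\hat v_0,\dots,\hat v_t)$, $t<R$, a $\zeta_ts_t$-Lipschitz $C^\infty$ function $f_t$ on $\mathbb R^N$ so that, whenever $|\hat v_t-v|\le s_t$ for all $t\le R$, the matrix $H=\sum_{t<R}\nabla^2f_t(v)$ satisfies*
$$-\lambda I\preceq H\preceq I,$$
$$H+2\lambda I\succeq(1-5\eta)\,a_ea_e^\top\qquad\text{for every $e$ with }|\langle a_e,v\rangle|\le s_R.$$

*Proof.* **Parameters.** Let $\alpha$ be the largest power of $1/4$ with $10\alpha^{1/4}\log_2(2N)\le\eta$. Let $m_0$ be the least power of two that is at least $N/\sqrt\alpha$. For a small absolute constant $c$, put
$$n_1=\lceil\log_2(1/\lambda)\rceil,\qquad b=(c\alpha\eta^2/n_1)^2,\qquad p=b^3/4,\qquad n_2=\Big\lceil\frac{4\log N}{p\eta}\Big\rceil.$$
There will be $n_2$ phases of $n_1$ rounds each, so $R=n_1n_2$. Set
$$\sigma_t=\frac{\zeta b\,s_t}{4m_0},\qquad q=\frac{\zeta\eta b^2}{32m_0^2\kappa},\qquad\text{so that}\qquad s_{t+1}=\frac{\eta b\,\sigma_t}{8m_0\kappa}.\tag{5}$$
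Finally, put $c_l=\eta^{n_1-l}$ for $0\le l\le n_1$. The number $\eta^{n_1}$, which is the value at $l=0$, is at most $\lambda$. Also $(1-\eta)\sum_lc_l\le1$.

**One phase.** The phase starts with a law $\nu$ on $E$, specified below. For each sample $S=(e_1,\dots,e_{m_0})$, let $U_m=\operatorname{span}(a_{e_1},\dots,a_{e_m})$. Split $U_{m_0}$ into orthogonal blocks $U_1$ and $U_m\ominus U_{m/2}$, for $m=2,4,\dots,m_0$.

Consider block $m$ of a sample $S$, and call it $Y_0$. In round $l$ of the phase, which is round $t$ overall, we have a subspace $Y_{l-1}\subseteq Y_0$. Put
$$\mathcal C=\bigcup_{O\subseteq[m],\ |O|\le b^2m/4}\Pi_{Y_{l-1}}\Big(\operatorname{span}\big(a_{e_i}:i\in[m]\setminus O\big)^\perp\Big).$$
Since $Y_{l-1}\subseteq U_m$, each of these subspaces has dimension at most $|O|\le bm$. The binary entropy of $b^2/4$ is at most $b$, so there are at most $e^{bm}$ of them.

Apply Lemma B.1 on $Y_{l-1}$ with $\eta/4$ in place of $\eta$, and put
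$$F_l(v)=\sigma_t^2\,F(\Pi_{Y_{l-1}}v/\sigma_t).$$
After the next hint arrives, let $Y_l\subseteq Y_{l-1}$ be spanned by the eigenvectors of $\nabla^2F_l(\hat v_{t+1})$ with eigenvalue at least $1-\eta$.

We do this for all samples and blocks in parallel. The function assigned to round $t$ is
$$f_t=\frac{(1-\eta)c_l}{n_2}\ \mathbb E_{S\sim\nu^{m_0}}\sum_{\text{blocks}}F_l.$$
By (5), it is $\zeta_ts_t$-Lipschitz with $\zeta_t=\zeta(1-\eta)c_l/n_2$. These numbers sum to at most $\zeta$.

**Curvature produced by a phase.** Fix $v$ and valid hints. By (5), the Hessians $\nabla^2F_l(v)$ and $\nabla^2F_l(\hat v_{t+1})$ differ by at most $\eta/4$ in operator norm. Both vanish on $Y_{l-1}^\perp$. Hence
$$\tfrac\eta2\Pi_{Y_{l-1}}+\nabla^2F_l(v)\succeq\tfrac\eta4\Pi_{Y_{l-1}}+\nabla^2F_l(\hat v_{t+1})\succeq(1-\eta)\Pi_{Y_l}.$$
Since $(1-\eta)c_{l-1}\ge\eta c_l/2$, induction on $l$ gives
$$\lambda\Pi_{Y_0}+\sum_{i=1}^lc_i\nabla^2F_i(v)\succeq(1-\eta)c_l\,\Pi_{Y_l}.$$
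In words, each round's curvature pays for the nonconvexity of the next round.

Let $V_S$ be the orthogonal sum of the spaces $Y_{n_1}$ over the blocks of $S$. Let $H_{\rm ph}=n_2\sum_t\nabla^2f_t(v)$, summed over the rounds of the phase. Orthogonality of the blocks gives
$$H_{\rm ph}\preceq I,\qquad H_{\rm ph}+\lambda I\succeq(1-\eta)^2\,\mathbb E_S\Pi_{V_S}.$$
Define $w$ from $V_S$ by the formula in Lemma B.2. It is determined by the hints, and
$$H_{\rm ph}+2\lambda I\succeq(1-\eta)^2\,w(a_e)\,a_ea_e^\top\qquad\text{for every }e.\tag{6}$$

**Successful phases.** Let $\hat v_{t'}$ be the hint that ends the phase. We *discard* $e$ if $|\langle a_e,\hat v_{t'}\rangle|>2s_{t'}$. Any other $e$ has $|\langle a_e,v\rangle|\le3s_{t'}$. Call the phase *successful* if the discarded set has $\nu$-mass at most $p$. This set does not depend on $S$.

Suppose the phase is successful, and consider block $m$. Let $O$ be the set of positions in $[m]$ that hold discarded elements. By Markov's inequality, $|O|\le b^2m/4$ with probability at least $1-b$ over $S$. In that case, (4) and (5) give, in every round $t$ of the phase,
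$$\operatorname{dist}(\Pi_{Y_{l-1}}\hat v_{t+1},\,\mathcal C)\le s_{t+1}+3\kappa s_{t'}\le4\kappa s_{t+1}\le\sigma_t\sqrt b.$$
The trace bound of Lemma B.1 then yields $\dim Y_{l-1}-\dim Y_l=O(\sqrt b\,m/\eta^2)$.

Therefore, if $c$ is small enough,
$$\mathbb E_S[\dim Y_0-\dim Y_{n_1}]\le O(n_1\sqrt b\,m/\eta^2)+bm\le\alpha m/2.$$
Summing over the blocks of $U_m$ gives $\mathbb E_S\dim(\Pi_{V_S^\perp}U_m)\le\alpha m$. By Lemma B.2, a successful phase satisfies
$$\mathbb E_{e\sim\nu}[1-w(a_e)]\le\eta.\tag{7}$$

**Choice of $\nu$.** We use multiplicative weights (Freund & Schapire, 1997). Every element starts with weight one, and $\nu$ is proportional to the weights. After a successful phase, multiply the weight of $e$ by $(1+p)^{1-w(a_e)}$. After every phase, set the weights of discarded elements to zero. If all weights vanish, take all remaining $f_t$ to be zero.

By (7), a successful phase multiplies the total weight by at most $1+p\eta$. Each of the $n_{\rm f}$ unsuccessful phases multiplies it by at most $1-p$. An element with $|\langle a_e,v\rangle|\le s_R$ is never discarded. Comparing its final weight with the total gives
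$$\frac p2\sum_{\text{successful}}\big(1-w(a_e)\big)\le2\log N+p\eta n_2-pn_{\rm f}.$$
So the average of $1-w(a_e)$ over all phases is at most $3\eta$. The matrix $H$ is the average of the matrices $H_{\rm ph}$. Averaging (6) and using $(1-\eta)^2(1-3\eta)\ge1-5\eta$ completes the proof. ∎

### B.4. From the Game to One Convex Function

Put
$$\eta=\gamma/8,\qquad\lambda=\eta^2/(7D),\qquad\kappa=\sqrt{2N^3/\eta},\qquad\zeta=c\lambda\eta/D^2,$$
with $c$ a small absolute constant. Take $R$ and $q$ from Lemma B.3, and set
$$\tau_t=\frac{\eta\,q^t}{6N},\qquad s_t=\sqrt{2D/\eta}\;\tau_t.$$
Then $s_R\ge r$ if the absolute constant $c_0$ of Theorem 3.3 is large enough.

**Hints.** Fix a nonnegative $C^\infty$ function $\varrho$, supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}\varrho(\cdot-k)=1$. Given $\theta\in\mathbb R^D$, draw independent lattice points $\hat\theta_t\in\tau_t\mathbb Z^D$, for $0\le t\le R$, with probabilities
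$$\prod_{k\le D}\varrho\big((\theta_k-\hat\theta_{t,k})/\tau_t\big).$$
Always $\|\hat\theta_t-\theta\|_\infty\le\tau_t$.

**Geometry.** Given $\hat\theta_0$, fix a law $\hat P$ minimizing $\|\theta_{\hat P}-\hat\theta_0\|_\infty$. Put
$$M=\frac{\mathrm{Cov}_{\hat P}(z)+\eta I}{1+2\eta}\succeq\frac\eta2I.$$
Let $\mu(\theta)$ be the first $N$ coordinates of $\theta$, and let $\mathbf e_i$ be the standard basis. Define
$$v(\theta)=M^{-1/2}\mu(\theta),\qquad a_{ij}=M^{1/2}(\mathbf e_i-\mathbf e_j).$$
Then $\langle a_{ij},v(\theta)\rangle=\theta_i-\theta_j$. Also $|a_{ij}|\le1$, because $\mathrm{Var}(z_i-z_j)\le1$.

Condition (4) holds with the above $\kappa$. Indeed, suppose $|\mu_i-\mu_j|\le s$ along the edges of a graph. Then $\mu$ is within $N^{3/2}s$ of a vector that is constant on each component, and $\|M^{-1/2}\|_{\rm op}\le\sqrt{2/\eta}$.

The hints $\hat v_t=v(\hat\theta_t)$ satisfy $|\hat v_t-v(\theta)|\le s_t$. Let $f_t$ be the functions that Lemma B.3 assigns to them.

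**The potential.** With the expectation taken over the hints, define
$$\Psi_0(\theta)=\frac{3\lambda}{\eta}|\theta|^2+\sum_{t<R}\mathbb E\big[f_t(v(\theta))-f_t(\hat v_t)\big].$$
This is a locally finite sum of $C^\infty$ functions.

Let $\pi_t$ be the joint probability of the hints up to time $t$, viewed as a function of $\theta$. Since $q\le1/2$, for every unit vector $h$,
$$\sum_{\text{hints}}|\partial_h\pi_t|=O(\sqrt D/\tau_t),\qquad\sum_{\text{hints}}|\partial_h^2\pi_t|=O(D/\tau_t^2).$$
For fixed hints, the bracket in $\Psi_0$ is $\Lambda_t$-Lipschitz in $\theta$, where $\Lambda_t=2\sqrt D\,\zeta_t\tau_t/\eta$. On the support of $\pi_t$, its absolute value is at most $\Lambda_t\sqrt D\,\tau_t$.

So the terms of $\partial_h^2\Psi_0$ in which some $\pi_t$ is differentiated total $O(D^2\zeta/\eta)$. This is at most $\lambda$ for small $c$. With $H$ as in Lemma B.3, we conclude that, for all $h\in\mathbb R^D$,
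$$\Big|\,h^\top\nabla^2\Psi_0(\theta)h-\frac{6\lambda}\eta|h|^2-\mathbb E\big[v(h)^\top Hv(h)\big]\Big|\le\lambda|h|^2.\tag{8}$$

**Lower bounds.** We have $|v(h)|^2\le2|h|^2/\eta$. So (8) and Lemma B.3 show that $\nabla^2\Psi_0\succeq\lambda I$ everywhere. They also show that
$$h^\top\nabla^2\Psi_0(\theta)h\ge(1-5\eta)(h_i-h_j)^2\qquad\text{if }|\theta_i-\theta_j|\le r.$$

**Upper bound.** Let $\theta=\theta_P$ and $h=\mathbb E_\delta T$. Then $\|\theta_{\hat P}-\theta_P\|_\infty\le2\tau_0$, so the two covariance matrices differ entrywise by at most $6\tau_0=\eta/N$. Therefore $\mathrm{Cov}_P(z)\preceq(1+2\eta)M$.

Applying (1) to $\langle M^{-1}\mu(h),z\rangle$ gives $|v(h)|^2\le(1+2\eta)\chi_P^2(\delta)$. Applying (1) to each coordinate of $T$ gives $|h|^2\le D\chi^2_P(\delta)$. Since $H\preceq I$, (8) yields
$$h^\top\nabla^2\Psi_0(\theta_P)h\le(1+3\eta)\chi_P^2(\delta).$$

Finally, $(1-5\eta)/(1+3\eta)\ge1-\gamma$. Thus $\Psi=\Psi_0/(1+3\eta)$ satisfies (P1) and (P2). ∎

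## C. Proof of Theorem 4.1

Write $L=L_\gamma$, and let $B$ be the Bregman divergence of $\Psi$. With $h=\theta-\theta'$,
$$B(\theta,\theta')=\int_0^1(1-t)\,h^\top\nabla^2\Psi(\theta'+th)\,h\,dt.$$

**Regularity.** The map $u\mapsto\theta(u)$ is a diffeomorphism onto $\mathcal A$, and $L(u,\omega)=B(T(\omega),\theta(u))\ge0$. The gradient of $L$ is $\theta(u)-T(\omega)$. Its Hessian is the inverse of the Hessian of $\Psi|_{\mathcal A}$.

For every $P$, the conditional risk is minimized where $\theta(u)=\theta_P$, and the conditional excess risk of $u$ is $B(\theta_P,\theta(u))$. Hence $g^*$ exists. Since $T(\Omega)$ affinely spans $\mathcal A$, the loss is regular.

**Part (i).** Integrating (P1) along a segment gives $B(\theta_{P'},\theta_P)\le\mathrm{KL}(P'\|P)$. So $\Delta=L(u,\cdot)-L(u_P,\cdot)$ satisfies
$$\mathbb E_{P'}\Delta=B(\theta_{P'},\theta(u))-B(\theta_{P'},\theta_P)\ge B(\theta_{P'},\theta(u))-\mathrm{KL}(P'\|P).\tag{9}$$
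For $P'\propto e^{-\Delta}P$, we obtain $-\log\mathbb E_Pe^{-\Delta}=\mathrm{KL}(P'\|P)+\mathbb E_{P'}\Delta\ge0$. Averaging over $x$ proves (i).

**Part (ii).** Let $a=\varphi(u)$. Let $b$ be optimal for $P$, and put $e=\mathbb E_P(z_b-z_a)$. Along the segment from $\theta(u)$ to $\theta_P$, the difference $\theta_b-\theta_a$ moves linearly from a nonpositive value to $e$. By (P2) and a change of variable,
$$B(\theta_P,\theta(u))\ge(1-\gamma)\int_0^{\min\{r,e\}}(e-y)\,dy=(1-\gamma)\,\psi_r(e).$$
Here $\psi_r(e)=e^2/2$ for $e\le r$, and $\psi_r(e)=re-r^2/2$ otherwise. This function is convex, so Jensen's inequality gives
$$\mathcal E_L(g)\ge(1-\gamma)\,\psi_r(\mathcal E_{01}(g)).\tag{10}$$
Since $\psi_r^{-1}(y)\le\sqrt{2y}+y/r$, part (ii) follows.

**Part (iii).** Let $\mathcal D$ be the data distribution, and fix $g$ with $\mathcal E_{01}(g)>\varepsilon$. Put
$$\Delta=L(g(x),\omega)-L(g^*(x),\omega),\qquad Z=\mathbb Ee^{-\Delta/2},\qquad\mathcal D'=Z^{-1}e^{-\Delta/2}\mathcal D.$$
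By (i), $Z\le1$ and $\Delta$ is $\mathcal D'$-integrable. Let $t=\sqrt{2\,\mathrm{KL}(\mathcal D'\|\mathcal D)}$.

The variable $z_{f^*(x)}-z_{\varphi(g(x))}$ lies in $[-1,1]$. By Pinsker's inequality, the excess 0-1-deferral risk of $g$ under $\mathcal D'$ is at least $(\varepsilon-t)_+$. Now apply (9) conditionally on $x$, the chain rule for KL, and (10) under $\mathcal D'$:
$$-\log Z=\mathrm{KL}(\mathcal D'\|\mathcal D)+\tfrac12\mathbb E_{\mathcal D'}\Delta\ge\frac{t^2}4+\frac{1-\gamma}2\,\psi_r\big((\varepsilon-t)_+\big).$$

Let $I(\varepsilon)$ be the minimum of the right side over $t\ge0$. For $\varepsilon\le r$,
$$I(\varepsilon)=\frac{(1-\gamma)\varepsilon^2}{4(2-\gamma)}\ge\frac{\varepsilon^2}{8(1+\gamma)}.$$
The function $I$ is convex and $I(0)=0$, so $I(\varepsilon)\ge\varepsilon I(r)/r$ for $\varepsilon>r$.

The probability that $g$ has empirical risk at most that of $g^*$ is at most $Z^n\le e^{-nI(\varepsilon)}$. A union bound over $\mathcal G$ proves (iii). ∎

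## D. Proof of Theorem 4.2

We use the notation of Appendix A and write $\alpha_j(P)=\mathbb E_Pz_j$. Since $\hat p_j(u_P)=\alpha_j(P)$, the function $z_j-\alpha_j(P)$ is a signal for the confidence error at every full-support $P$. Let $\xi_{P,j}$ represent it, and put
$$A=\sup_{P,j}\ \xi_{P,j}^\top H_P\xi_{P,j},\qquad A'=\sup_{P,\,h\ne0}\frac{\mathrm{Var}_P\langle h,G_P\rangle}{h^\top H_Ph}.$$
Both numbers are positive, and Lemma A.1 gives $\mathsf C_{\rm conf}(L)\ge AA'$. We may assume that both are finite.

The Bayes risk $\underline L(P)=\inf_u\mathbb E_PL(u,\omega)$ is finite, concave and upper semicontinuous on the simplex, and hence continuous there. In the interior, its second derivative in direction $\delta$ is $-v^\top H_P^{-1}v$, where $v=\mathbb E_\delta G_P$. We have
$$(\mathbb E_\delta z_j)^2/A\le v^\top H_P^{-1}v\le A'\chi_P^2(\delta).$$
The first inequality is Cauchy–Schwarz for $\mathbb E_\delta z_j=\langle\xi_{P,j},v\rangle$. The second is (1) applied to $\langle H_P^{-1}v,G_P\rangle$.

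Consequently $\underline L+\alpha_j^2/(2A)$ is concave for each $j$. Likewise $\underline L-A'\,\mathrm{Ent}$ is convex, where $\mathrm{Ent}$ is Shannon entropy.

Under $Q=P_{\rm unif}$, the variables $z_1,\dots,z_J$ are independent fair bits. Condition on them one at a time. By the concavity just shown, each step lowers the expected Bayes risk by at least $1/(8A)$. Conditioning further on $\omega$ cannot raise it. Writing $\underline L(\omega)$ for the Bayes risk of a point mass, we get
$$\mathbb E_Q\big[L(u_Q,\omega)-\underline L(\omega)\big]\ge\frac{J}{8A}.$$

By Carathéodory's theorem in $\mathbb R^{d+1}$, some law $P$ with at most $d+2$ atoms preserves both this expectation and the equation $\mathbb EG_Q=0$. By convexity of $L$, the point $u_Q$ minimizes the risk under $P$. Convexity of $\underline L-A'\,\mathrm{Ent}$ now gives
$$\frac J{8A}\le\underline L(P)-\mathbb E_P\underline L(\omega)\le A'\,\mathrm{Ent}(P)\le A'\log(d+2).$$
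Hence $\mathsf C_{\rm conf}(L)\ge AA'\ge J/(8\log(d+2))$. ∎
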